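# Degenerate Monotone Polynomial Complementarity Problems of Given Degree and Deficiency Have Finitely Many Error Bound Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable complementarity problem over a symmetric cone, such as the orthant or the semidefinite cone, whose map is a nonzero polynomial of degree at most $d$ that is monotone on the cone. Its deficiency $k$ is the least rank by which a solution misses strict complementarity. Its order is the least $\rho$ such that, on a ball, the $\rho$th power of the distance to the solution set is bounded by a multiple of the dual gap function. For given $d$ and $k\ge1$ the order is shown to take only finitely many values, whatever the dimension and the cone. For affine maps with $k=1$ these values are exactly 2, 3, 4 and 6. The largest order is determined for all $d$ and $k$. It is $3\cdot2^k$ for affine maps with $k\ge1$, and $2\lceil d/2\rceil(2\lfloor d/2\rfloor)^k$ for $d\ge4$. When some solution is nondegenerate, the order is either at most 2 or an even integer not exceeding $d+1$.

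**Key Words:** Monotone complementarity, error bounds, degeneracy, symmetric cones

## 1. Introduction

This paper concerns the complementarity problem

$$x\in K,\quad F(x)\in K,\quad \langle x,F(x)\rangle=0 \tag{1.1}$$

where $K$ is a symmetric cone of rank $n$ in a Euclidean space $E$ and $F\not\equiv0$ is a polynomial map of degree at most $d$. Throughout, the solution set $S$ is nonempty and $F$ is monotone on $K$, that is

$$h(x,y):=\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for } x,y\in K \tag{1.2}$$

Nothing is assumed outside $K$, so the optimality conditions of convex programs with polynomial constraints are included.

When $K=R^n_+$ and $F$ is affine there are just two kinds of behavior. Mangasarian [10] showed that if some solution is nondegenerate, the distance to $S$ is bounded by a multiple of

$$r(x):=\operatorname{dist}(x,K)+\operatorname{dist}(F(x),K)+\langle x,F(x)\rangle_+ \tag{1.3}$$

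Otherwise this fails [7], and on bounded sets the square root of $r$ takes its place [11]. We ask what becomes of this dichotomy for (1.1). The answer depends on how far the problem is from having a nondegenerate solution, as measured by its **deficiency**

$$k:=\min_{x\in S}\,\bigl(n-\operatorname{rank}x-\operatorname{rank}F(x)\bigr) \tag{1.4}$$

Fix any $R$ larger than the norm of some solution. On $X:=\{x\in K\mid\|x\|\le R\}$ define the dual gap function [5]

$$H(x):=\max\{\langle F(y),x-y\rangle\mid y\in K,\ \|y\|\le R+1\} \tag{1.5}$$

Monotonicity gives $H\le(R+1)r$, so a bound in terms of $H$ implies one in terms of $r$. The **order** of the problem on $X$ is the least $\rho$ for which, with some constant $C$,

$$\operatorname{dist}(x,S)^\rho\le C\,H(x)\quad\text{for all }x\in X \tag{1.6}$$

Our principal result (Theorem 2.12) is that for given $d$ and $k\ge1$ only finitely many orders occur, among all cones and all dimensions. For affine maps with $k=1$ they are 2, 3, 4 and 6, while for $k=0$ every order above 2 is an even integer (Corollary 2.13). We also find the largest order (Theorem 2.7). On orthants, for $d\ge2$, it is

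$$\theta_+(d,k):=2\lceil d/2\rceil\,(2\lfloor d/2\rfloor)^k \tag{1.7}$$

and over all symmetric cones it is

$$\theta(d,k):=\begin{cases}2\lceil d/2\rceil & k=0\\ 3\cdot2^k & k\ge1,\ d\le2\\ 2^{k+2}(3/2)^{\lfloor k/2\rfloor} & k\ge1,\ d=3\\ \theta_+(d,k) & k\ge1,\ d\ge4\end{cases} \tag{1.8}$$

Bounds in terms of $r$ and upper Hölder continuity of the solutions follow, on bounded sets (Corollary 2.8).

The explicit orders available for general polynomial complementarity problems [12] and polynomial semidefinite systems [1] grow at least exponentially with the dimension. For convex polynomial inequalities in $m$ variables, the estimate of Borwein, Li and Yao [3] has been improved to $d^m$ [17]. Closest to our results are the bounds of Wang and Pang [16] for convex quadratic inequalities, of Sturm [15] for linear matrix inequalities and of Lourenço [9] for symmetric cones. They estimate the order from above by a power of 2 determined by a singularity degree. Strictly complementary conic programs are treated in [4]. Our proofs borrow two ideas: a central path point dominates all points of comparable gap, as in interior point theory [8], and convex objects of finite type have weighted homogeneous leading parts [14].

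We close this section with notation and standard facts. We regard $E$ as a Euclidean Jordan algebra with the trace inner product and $K$ as its cone of squares [6]. We write $x\preceq y$ for $y-x\in K$, and ri for relative interior. The symbols $O(\cdot)$ and $\asymp$ refer to $t\downarrow0$, and between elements of $K$ the latter is understood in the ordering $\preceq$. The constant $C$ may change from line to line. For a map $G$ other than $F$, the function (1.2) is written $h_G$.

A Jordan frame $c_1,\dots,c_n$ gives the Peirce decomposition $x=\sum_{p\le q}x_{pq}$. For matrices the $x_{pq}$ are the entries in an orthonormal basis, and for the orthant $x_{pq}=0$ when $p\ne q$. For an index set $P$, let $E_P$ be the subspace on which $x_{pq}=0$ unless $p,q\in P$, and let $K_P:=K\cap E_P$. We use the following from [6].

- $K_P$ is a face of $K$ and is the projection of $K$ on $E_P$. The elements of $K$ orthogonal to a point of $\operatorname{ri}K_P$ form $K_{P^c}$. The members of a chain of faces have the form $K_P$ for a single frame.
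- $\|x_{pq}\|^2\le2\langle x,c_p\rangle\langle x,c_q\rangle$ on $K$, and $(y_1+\dots+y_m)^2\preceq m\sum y_i^2$ on $E$.
- On $\operatorname{int}K$, inversion reverses $\preceq$, and $-x^{-1}$ is the gradient of the strictly convex function $-\log\det x$. Moreover $\langle x^{-1},x\rangle=n$, and $z\preceq\langle x^{-1},z\rangle x$ for $z\in K$.
- A map $N$ multiplying each $x_{pq}$ by $\lambda_p\lambda_q$, with all $\lambda_p>0$, is an automorphism of $K$, and $\langle(Nx)^{-1},Nv\rangle=\langle x^{-1},v\rangle$.

An **arc** is a bounded semialgebraic function of small $t>0$. It has a convergent expansion in nonnegative powers of some root of $t$ [2].

## 2. Results

The function $H$ is convex, continuous, nonnegative and semialgebraic on $X$. By Minty's lemma [5], $S$ is convex and the zeros of $H$ in $X$ form $S\cap X$. Since $F\not\equiv0$, we have $X\not\subset S$. Hence there are a rational $\omega>0$ and an arc $x^*(t)\in X$ with $H(x^*(t))\le t$ such that

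$$\max\{\operatorname{dist}(x,S)\mid x\in X,\ H(x)\le t\}=\operatorname{dist}(x^*(t),S)\asymp t^\omega \tag{2.1}$$

Thus the order exists and $\rho=1/\omega$. We let $A$ be the affine hull of $S$ and fix $a\in\operatorname{ri}S$ with $\|a\|<R$.

**2.1 Lemma** (Two consequences of monotonicity)

(a) Let $G$ be continuous and monotone on a convex set $U$, and let $x,y\in U$ satisfy $h_G(x,y)=0$. For $0\le\tau\le1$ put $z:=(1-\tau)x+\tau y$ and $\Delta:=G(z)-(1-\tau)G(x)-\tau G(y)$. If $U$ is open then $\Delta=0$. If $U=K$ then $\Delta\in K$ and $\langle\Delta,z\rangle=0$.

(b) $h(x,y)\le C\max\{H(x),H(y)\}$ for $x,y\in X$.

**Proof** (a) For $y'\in U$ we have
$$0\le(1-\tau)h_G(y',x)+\tau h_G(y',y)=\langle G(y')-G(z)+\Delta,\ y'-z\rangle$$
Put $y'=z+s(z'-z)$ with $z'\in U$, divide by $s$ and let $s\downarrow0$. This gives $\langle\Delta,z'-z\rangle\ge0$ for all $z'\in U$, and both assertions follow.

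(b) The polynomial $\varphi(\tau):=\langle F(x+\tau(y-x)),y-x\rangle$ has degree at most $d$ and satisfies $(1-\tau)\varphi(\tau)\le H(y)$ and $-\tau\varphi(\tau)\le H(x)$ on $[0,1]$. So $|\varphi|\le3\max\{H(x),H(y)\}$ on $[1/3,2/3]$. By equivalence of norms, a multiple of this bounds $\varphi(1)-\varphi(0)=h(x,y)$. ∎

**2.2 Lemma** (Reduction to the affine hull) For each $x\in S$, the points $x$ and $F(x)$ lie in the faces generated by $a$ and $F(a)$ respectively, so that $a$ attains the minimum in (1.4). Furthermore

$$\operatorname{dist}(x,S)\le C\bigl(\operatorname{dist}(x,A)+H(x)^{1/2}\bigr)\quad\text{for }x\in X \tag{2.2}$$

**Proof** On $S\times S$ we have $h(x,y)=-\langle F(x),y\rangle-\langle F(y),x\rangle\le0$, so $h=0$ there. Given $x\in S$, write $a=(1-\tau)x+\tau y$ with $y\in S$ and $\tau<1$. Then $a\succeq(1-\tau)x$, and $F(a)\succeq(1-\tau)F(x)$ by Lemma 2.1(a). This proves the first assertion.

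Polynomial identities extend from $S$ to $A$. Hence $h=0$ on $A\times A$, and $A$ and $F(A)$ lie in the spans of the two faces, which are orthogonal.

For $x\in X$, a unit vector $c\in K$ and $0<s\le1$, taking $y=x+sc$ in (1.5) gives $-\langle F(x),c\rangle\le H(x)/s+Cs$. Therefore $\operatorname{dist}(F(x),K)\le CH(x)^{1/2}$.

Let $\delta$ be the sum in parentheses in (2.2). The projection of $x$ on $A$ lies in the span of the face of $a$, within $\delta$ of $K$. Moving it a fraction at most $C\delta$ of the way to $a$ gives a point $x'\in A\cap K$. Now $F(x')$ lies in the span of the face of $F(a)$, within $C\delta$ of $K$, so $F(x')+C'\delta F(a)\in K$ for some constant $C'$. By Lemma 2.1(a), the point $x'':=(x'+C'\delta a)/(1+C'\delta)$ has $F(x'')\in K$. It is therefore a solution, and $\|x''-x\|\le C\delta$. ∎

The convex hull of finitely many arcs is conveniently described in weighted coordinates.

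**2.3 Lemma** (Weighted coordinates) For finitely many arcs $y^l(t)$ in $E$ there exist orthonormal vectors $u_1,\dots,u_m$ and weights $0\le w_1\le\dots\le w_m$ with the following properties.

(a) $y^l(t)=\sum_it^{w_i}\xi^l_i(t)u_i$, where $\xi^l(t)$ converges as $t\downarrow0$.

(b) For $m$ suitable fixed pairs $(l,s)$ with $0<s\le1$, the coordinate vectors of $y^l(st)$ with respect to the $t^{w_i}u_i$ converge to a basis of $R^m$.

**Proof** Let $V_\sigma$ be the span of all coefficients of the arcs that belong to exponents at most $\sigma$. Choose the $u_i$ and $w_i$ so that $V_\sigma=\operatorname{span}\{u_i\mid w_i\le\sigma\}$ for all $\sigma$. The expansion of $\langle y^l(t),u_i\rangle$ has no exponent below $w_i$, which gives (a).

The coordinates of $y^l(st)$ tend to $(s^{w_i}\xi^l_i(0))_i$. A linear form that annihilates these vectors for all $s$ and $l$ annihilates each block $(\xi_i^l(0))_{w_i=\sigma}$. By the definition of $V_\sigma$ these blocks span $R^m$, so the form is zero. This gives (b). ∎

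One of our arcs will be a regularized central path. On $\operatorname{int}K$ define

$$T_t(x):=F(x)-tx^{-1}+\kappa t(x-a) \tag{2.3}$$

where $\kappa>0$. This operator is maximal monotone [13] and strongly monotone, so it has a unique zero $x_t$. Taking the inner product of $T_t(x_t)=0$ with $x_t-a$ gives

$$\langle F(a),x_t\rangle+\kappa t\|x_t-a\|^2\le nt \tag{2.4}$$

We fix $\kappa$ with $\|a\|+(n/\kappa)^{1/2}<R$. Then $x_t$ is an arc in $X$, and $s_t:=tx_t^{-1}=F(x_t)+O(t)$. Hence $r(x_t)$ and $H(x_t)$ are $O(t)$.

**2.4 Proposition** (Exponents of the central path) Every $z\in X$ with $H(z)=O(t)$ satisfies $z\preceq Cx_t$. There exist a fixed Jordan frame and numbers $\alpha_p\in[0,1]$, $\beta_p:=1-\alpha_p$, such that

$$x_t\asymp\sum_pt^{\alpha_p}c_p,\qquad s_t\asymp\sum_pt^{\beta_p}c_p \tag{2.5}$$

The point $a$ generates the face $K_{\{p\mid\alpha_p=0\}}$. Exactly $k$ of the $\alpha_p$ lie in $(0,1)$, and each of these satisfies

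$$\omega\le\min\{\alpha_p,\beta_p\}\le1/2 \tag{2.6}$$

**Proof** We have $\langle s_t,z-x_t\rangle\le H(z)+O(t)$. So $\langle x_t^{-1},z\rangle=O(1)$ and $z\preceq Cx_t$.

Apply Lemma 2.3 to the arc $x_t^{1/2}$, obtaining vectors $y_j$ and weights $e_j$. By part (a), $x_t\preceq C\sum t^{2e_j}y_j^2$. By part (b), each $t^{e_j}y_j$ is a linear combination, with bounded coefficients, of finitely many $x_{st}^{1/2}$. Since $x_{st}\preceq Cx_t$, we obtain
$$x_t\asymp\sum_jt^{2e_j}y_j^2\asymp\sum_jt^{2e_j}(y_1^2+\dots+y_j^2)$$
The partial sums generate a chain of faces ending with $K$. Choose a frame adapted to this chain, and put $\alpha_p:=2e_j$ if $c_p$ first appears in the $j$th face. This gives the first relation of (2.5), and inversion gives the second. Since $s_t$ is bounded, $\alpha_p\le1$.

The limit $x_0$ of $x_t$ is a solution. By (2.5), $x_0$ and $F(x_0)$ generate the faces indexed by $\alpha_p=0$ and by $\beta_p=0$. Now $a\preceq Cx_t$. Also $\langle F(a),s_t^{-1}\rangle\le n$ by (2.4), whence $F(a)\preceq ns_t$. Together with Lemma 2.2, this shows that $a$ and $F(a)$ generate these same faces, and $k$ indices remain.

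For a remaining index $p$, both $\langle c_p,x\rangle$ and $\langle c_p,F(x)\rangle$ vanish on $S$. Hence $t^{\alpha_p}+t^{\beta_p}\le C\operatorname{dist}(x_t,S)=O(t^\omega)$. ∎

Put $\alpha_{pq}:=(\alpha_p+\alpha_q)/2$, and let $N_t$ be the automorphism that multiplies $x_{pq}$ by $t^{-\alpha_{pq}}$. From now on $u_i$ and $w_i$ are those given by Lemma 2.3 for the two arcs $x_t-a$ and $x^*(t)-a$, and

$$z_t(\xi):=a+\sum_it^{w_i}\xi_iu_i \tag{2.7}$$

In particular $x_t=z_t(\xi^c(t))$, where $\xi^c(t)$ has a limit $\xi^c$.

By Lemma 2.3(b), the convex hull of $a$ and the points $x_{st}$, $x^*(st)$, $0<s\le1$, contains the image under $z_t$ of a fixed ball. Take midpoints with $x_t$, and use the convexity of $H$ and Proposition 2.4. We obtain an open ball $\Omega$ such that, uniformly for $\xi\in\Omega$,

$$z_t(\xi)\in X,\qquad H(z_t(\xi))=O(t),\qquad z_t(\xi)\asymp x_t \tag{2.8}$$

Give the coordinate $\xi_i$ of $z=a+\sum\xi_iu_i$ the weight $w_i$. The weight of a monomial is the sum of the weights of its factors, and $\operatorname{wt}g$ is the least weight of a monomial of the polynomial $g$. By equivalence of norms on polynomials, if $g(z_t(\xi))=O(t^\sigma)$ uniformly on an open set, then $\operatorname{wt}g\ge\sigma$.

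**2.5 Lemma** (Weight estimates)

$$\operatorname{wt}z_{pq}\ge\alpha_{pq},\qquad\operatorname{wt}F(z)_{pq}\ge\min\{\tfrac12,1-\alpha_{pq}\},\qquad\operatorname{wt}h(z,z')\ge1 \tag{2.9}$$

**Proof** The first estimate follows from (2.5) and (2.8), and the third from (2.8) and Lemma 2.1(b). For the second, let $z=z_t(\xi)$ with $\xi\in\Omega$. Let $v$ lie in the $(p,q)$ Peirce space, with $\|v\|=\delta t^{\max\{1/2,\alpha_{pq}\}}$. For small fixed $\delta$, applying $N_t$ shows that $z\pm v\in K$. Taking $y=z\pm v$ in (1.5) gives $|\langle F(z),v\rangle|\le H(z)+C\|v\|^2=O(t)$. ∎

We next show that discarding the coordinates of weight at least $\gamma$ produces exact solutions, provided $\gamma$ is suitably placed among the exponents. Let $\bar d:=2\lfloor d/2\rfloor$, and let $\nu:=1$ if $K$ is an orthant and $\nu:=2$ otherwise. Call $\gamma$ **full** if $\min\{\alpha_p,\beta_p\}<\gamma$ for all $p$.

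**2.6 Proposition** (Truncation) Let $d\ge2$ and $0<\gamma\le1/2$. Then $\omega\ge\gamma$ in each of the following cases.

(a) The number $\gamma$ is full, and $k=0$ or $(\nu+1)\gamma\le1$. In addition, either $\gamma=1/(d+1)$, or $d$ is even, $\gamma=1/d$ and no $\alpha_p$ lies in $(0,\gamma)$.

(b) We have $\gamma\le1/(d+1)$ and $\bar d\gamma\le1/2$, no $\alpha_p$ lies in $[\gamma,\nu\gamma)$, and no $\beta_p$ lies in $[\gamma,\bar d\gamma)$. If $d$ is odd, then in addition either (i) no $\alpha_p$ lies in $[\bar d\gamma/d,\gamma)$, or (ii) $d\gamma\le1/2$ and no $\beta_p$ lies in $[\gamma,d\gamma)$.

**Proof** Put
$$A_\gamma:=a+\operatorname{span}\{u_i\mid w_i<\gamma\},\quad P:=\{p\mid\alpha_p<\gamma\},\quad Q:=\{p\mid\beta_p<\gamma\}$$
The sets $P$ and $Q$ are disjoint. For an integer $j\ge1$ we have:

$(*)$ If $\operatorname{wt}g\ge j\gamma$, then $g$ restricted to $A_\gamma$ has no terms of degree at most $j$ in $z-a$.

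*Step 1: $A_\gamma\subset E_P$.* In both cases no $\alpha_p$ or $\beta_p$ lies in $[\gamma,\nu\gamma)$. In case (a) this is because an exponent that is at least $\gamma$ exceeds $1-\gamma$, and equals 1 if $k=0$. By (2.9), the components of $z$ outside $E_P$ and those of $F(z)$ outside $E_Q$ have weight at least $\gamma$. The former are affine, so $A_\gamma\subset E_P$ by $(*)$.

The projection $\bar x_t$ of $x_t$ on $A_\gamma$ equals $x_t+O(t^\gamma)$. Projecting (2.5) on $E_P$ shows that $\bar x_t\in\operatorname{ri}K_P$ for small $t$. Thus $U:=A_\gamma\cap\operatorname{ri}K_P$ is nonempty and open in $A_\gamma$. For this conclusion we used only that no $\alpha_p$ lies in $[\gamma,\nu\gamma)$.

*Step 2: $h=0$ on $A_\gamma\times A_\gamma$.* For $\gamma\le1/(d+1)$ this follows from (2.9) and $(*)$. In the remaining part of (a), $h$ restricts to a form of odd degree $d+1$ centered at $(a,a)$. Here $a\in U$, so the form is nonnegative near its center and must vanish.

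*Step 3: $F(A_\gamma)\subset E_Q$.* By Step 2, Lemma 2.1(a) applies to every segment in $U$. It suffices to show that always $\Delta\in K_Q$. The components of $F$ outside $E_Q$ are then affine on $A_\gamma$, and vanish by Step 1 and $(*)$.

In case (a), $\Delta\in K$ is orthogonal to a point of $\operatorname{ri}K_P$, so $\Delta\in K_Q$.

In case (b) it suffices to show that $g(v):=-\langle c_p,F(a+v)\rangle$ vanishes on $A_\gamma-a$ for each $p\notin Q$. Its weight is at least $\bar d\gamma$, and at least $d\gamma$ under (ii). So $(*)$ settles the matter if $d$ is even or (ii) holds.

Suppose that $d$ is odd and (i) holds, and put $\gamma':=\bar d\gamma/d$. By $(*)$, $g$ is a form of degree $d$ on $A_\gamma-a$ that vanishes on $A_{\gamma'}-a$. Step 1 applied to $\gamma'$ shows that $A_{\gamma'}$ meets $U$. Hence $g(u)=0$ for some $u$ in the open cone generated by $U-a$. By Lemma 2.1(a) and homogeneity, $g$ is convex, and therefore nonnegative, on this cone. For $v$ in the cone and $s\ge0$ we get
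$$0\le g(v+su)\le\tfrac12g(2v)+\tfrac12g(2su)=\tfrac12g(2v)$$
So the polynomial $g$ is invariant under translation by $u$. Every point can be translated into the cone in this way, so $g\ge0$ on $A_\gamma-a$. Having odd degree, $g$ vanishes there.

*Step 4.* We have $F(\bar x_t)=s_t+O(t^\gamma)$ and $F(\bar x_t)\in E_Q$, so $F(\bar x_t)\in\operatorname{ri}K_Q$ for small $t$ by (2.5). Hence all points of $A_\gamma$ near $\bar x_t$ solve (1.1), and $A_\gamma\subset A$. Since $\operatorname{dist}(x^*(t),A_\gamma)=O(t^\gamma)$, relations (2.1) and (2.2) give $\omega\ge\gamma$. ∎

There are only $k$ indices that can obstruct a choice of $\gamma$. Counting the values they exclude gives the largest order.

**2.7 Theorem** (Largest order) Among solvable monotone problems (1.1) of degree at most $d$ and deficiency $k$, the largest order is $\theta(d,k)$. For $d\ge2$, the largest order among those posed on an orthant is $\theta_+(d,k)$.

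**Proof** (Upper bound) Since $\theta(1,k)=\theta(2,k)$, we may assume $d\ge2$. If $k=0$, use Proposition 2.6(a) with $\gamma=1/(2\lceil d/2\rceil)$. Let $k\ge1$. If $1/(d+1)$ is full, part (a) gives $\rho\le d+1$, which suffices. We may therefore assume that at most $k-1$ of the numbers $\alpha_p,\beta_p$ lie in $(0,1/(d+1))$. Call these numbers **small**.

Suppose that finitely many intervals $(\sigma,\sigma']$ have ratios $\sigma'/\sigma$ with product at most $L$. Comparing logarithmic lengths shows that they cannot cover a closed interval $[\gamma_0/L,\gamma_0]$. We apply this to the values $\gamma\le\gamma_0$ for which part (b) fails, and obtain $\rho\le L/\gamma_0$.

*Case 1: $d$ odd and $(\nu,d)\ne(2,3)$.* Take $\gamma_0=1/((d+1)\bar d)$ and use alternative (i). Only small exponents matter. A number $\beta_p$ excludes $(\beta_p/\bar d,\beta_p]$. A number $\alpha_p$ excludes $(\alpha_p/\nu,\alpha_pd/\bar d\,]$, whose ratio is $\nu d/\bar d\le\bar d$. Thus $L=\bar d^{\,k-1}$ and $\rho\le(d+1)\bar d^{\,k}$.

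*Case 2: $(\nu,d)=(2,3)$.* Take $\gamma_0=1/8$. Each small exponent excludes an interval of ratio 2. Any other excluded value violates both (i) and (ii). It lies in some $(\alpha_p,3\alpha_p/2]$ with $0<\alpha_p<1/2$ and also in some $(\beta_q/3,\beta_q/2]$ with $0<\beta_q<1/2$. One of these two families has at most $\lfloor k/2\rfloor$ members. Thus $L=2^{k-1}(3/2)^{\lfloor k/2\rfloor}$.

*Case 3: $(\nu,d)=(2,2)$.* Take $\gamma_0=1/6$. Only small exponents matter, and $L=2^{k-1}$.

*Case 4: $d$ even and $(\nu,d)\ne(2,2)$.* Here $\nu(d+1)\le d^2$ and $\nu+1\le d$. If some $\alpha_p$ is small, take $\gamma_0=1/(d(d+1))$ and $L=\nu d^{k-2}$. Then $\rho\le\nu(d+1)d^{k-1}\le d^{k+1}$.

Suppose that no $\alpha_p$ is small. If $k$ of the $\beta_p$ lie in $(0,1/d)$, part (a) applies with $\gamma=1/d$. Otherwise take $\gamma_0=d^{-2}$. No $\alpha_p$ matters, because $\nu\gamma_0\le1/(d+1)$. So $L=d^{k-1}$ and $\rho\le d^{k+1}$.

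(Attainment) In the examples $R$ is large, and each scalar $z_i$ stands for a nonnegative variable minus 1. Consider a convex program $\min\{f(y)\mid y\in K_1,\ g(y)\le0\}$ with $f\ge0$. The map
$$F(y,\lambda):=\bigl(\nabla f(y)+\textstyle\sum\lambda_i\nabla g_i(y),\ -g(y)\bigr)$$
is monotone on the product of $K_1$ and an orthant. The gradient inequality gives $H(y,0)\le f(y)$ for feasible $y$.

For $\theta_+$, and for $k=0$, take a chain of the kind used in [3]:

$$\min z_0^{2\lceil d/2\rceil}\quad\text{subject to}\quad z_i^{\bar d}\le z_{i-1},\ i=1,\dots,k \tag{2.10}$$

The only solution has $z=0$ and $\lambda=0$, and the deficiency is $k$. Setting $z_k=\tau$ with all constraints tight gives $H\le\tau^{2\lceil d/2\rceil\bar d^{\,k}}$ at distance at least $\tau$ from $S$.

For $d=3$, put $m=\lfloor k/2\rfloor$ and take positive semidefinite $2\times2$ matrices $Y^1,\dots,Y^m$. Writing $Y^0_{12}:=z_0$, minimize $z_0^4$ subject to $(Y^j_{22})^3\le Y^{j-1}_{12}$ for $j=1,\dots,m$. If $k$ is odd, add $z_1^2\le Y^m_{12}$. At a solution, $z$, the multipliers and $F$ vanish, and $Y^j=\operatorname{diag}(y_j,0)$ with arbitrary $y_j\ge0$. Each matrix and each constraint contributes 1 to the deficiency, which is therefore $k$. Rank one matrices with $Y^j_{11}=1$ and tight constraints give $\rho\ge4\cdot6^m2^{k-2m}=\theta(3,k)$.

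For $d\le2$ and $k\ge1$, take a positive semidefinite $3\times3$ matrix $Y$, positive semidefinite $2\times2$ matrices $Y^1,\dots,Y^{k-1}$ and scalars $z_1,\dots,z_k$. Define

$$F_Y:=\begin{bmatrix}0&-Y_{22}&0\\-Y_{22}&2Y_{12}&z_1\\0&z_1&1\end{bmatrix},\qquad F_{Y^i}:=\begin{bmatrix}z_i&z_{i+1}\\z_{i+1}&1\end{bmatrix} \tag{2.11}$$

and $F_z:=-\nabla_z(\langle Y,F_Y\rangle+\sum\langle Y^i,F_{Y^i}\rangle)$. This map is affine with skew-symmetric linear part. Feasibility forces in turn $Y_{22}=0$, $Y_{12}=0$ and $z=0$. Complementarity then gives $Y=\operatorname{diag}(y,0,0)$ with $y\ge0$, and $Y^i=0$. So the deficiency is $k$.

At $Y=(1,\tau,0)^T(1,\tau,0)$, $Y^i=0$, $z_i=\tau^{2^{-i}}$, the complementarity product is zero, and adding $\tau^3$ to the $(1,1)$ entry of $F_Y$ puts $F$ in the cone. Thus $r\le\tau^3$ at distance at least $\tau^{2^{-k}}$ from $S$, and $\rho\ge3\cdot2^k$. ∎

**2.8 Corollary** (Residual bound and upper Hölder continuity) Let $\theta=\theta(d,k)$, or $\theta=\theta_+(d,k)$ if $K$ is an orthant and $d\ge2$. For each bounded set $B\subset E$ there is a $C$ such that $\operatorname{dist}(x,S)\le Cr(x)^{1/\theta}$ on $B$. In particular, a solution $x\in B$ of (1.1) with $F+q$ in place of $F$ satisfies $\operatorname{dist}(x,S)\le C\|q\|^{1/\theta}$.

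**Proof** Take $R$ large. Projecting $x$ on $K$ moves it by at most $r(x)$ and increases $r$ by at most a constant factor. Now apply $H\le(R+1)r$ and Theorem 2.7. A solution of the perturbed problem has $r(x)\le C\|q\|$. ∎

We turn to the finiteness of the set of orders. We shall show that the number of distinct weights that matter is bounded in terms of $d$ and $k$, and that the linear relations among them determine $\omega$. The first point rests on the following lemma.

**2.9 Lemma** (Monotonicity along whole lines) Let $G$ be a polynomial map of degree at most $d$, monotone on a nonempty open convex set $U$. Let $\Lambda$ be a subspace with $U+\Lambda=U$, and let $u\in\Lambda$.

(a) If $h_G(x,x+su)=0$ for one $x\in U$ and all real $s$, then $h_G$ is invariant under translation of either argument by multiples of $u$.

(b) Otherwise let $c(x)s^l$ be the leading term of $h_G(x,x+su)$ as a polynomial in $s$. Then $l$ is even and positive, and the polynomial $c$ is invariant under translation by $\Lambda$.

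**Proof** (a) The function $\langle G,u\rangle$ is constant on the line $x+su$. By Lemma 2.1(a), $G(x+su)=G(x)+sg$ for a vector $g$ with $\langle g,u\rangle=0$. For $y\in U$ and all $s$,
$$0\le h_G(x+su,y)=h_G(x,y)+s\bigl(\langle g,x-y\rangle+\langle G(x)-G(y),u\rangle\bigr)$$
So the coefficient of $s$ vanishes, and $\langle G,u\rangle$ is affine with gradient $-g$. It is thus constant on every line parallel to $u$. The same argument therefore applies at every $x\in U$, giving $h_G(x+su,y)=h_G(x,y)$.

(b) The exponent $l$ is even and positive because $h_G\ge0$ and $h_G(x,x)=0$. Suppose that $c(x+\tau v)$ is not constant in $\tau$, for some $x\in U$ and $v\in\Lambda$. Pull $G$ back to a monotone map on the plane by $(s,\tau)\mapsto x+su+\tau v$. Give $s$ weight 1 and $\tau$ weight $1/(d+2)$, and let $\hat h$ be the part of highest weight of the resulting function (1.2). As a limit of rescalings, $\hat h$ is again the function (1.2) of a monotone polynomial map on the plane.

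The weight of $\hat h$ exceeds $l$, since $c(x+\tau v)$ is not constant. On the line $\tau=0$ the original function has degree at most $l$, so $\hat h$ vanishes on pairs of points of that line. By (a), $\hat h$ involves only the $\tau$ variables. Its weight is then less than 1, a contradiction. ∎

We need a second weighted system, this time on all of $E$. Consider orthonormal bases $v_j$ of $E$ with weights $b_j\in[0,1]$ such that

$$\begin{gathered}\langle u_i,v_j\rangle=0\ \text{ if }w_i<b_j,\qquad(v_j)_{pq}=0\ \text{ if }b_j<\alpha_{pq},\\ h\bigl(a+\textstyle\sum\zeta_jv_j,\ a+\sum\zeta_j'v_j\bigr)\text{ has no monomial of weight below }1\end{gathered} \tag{2.12}$$

where $\zeta_j$ and $\zeta'_j$ have weight $b_j$. By (2.9), one such system consists of the $u_i$ with weights $\min\{w_i,1\}$, completed by vectors of weight 1. The conditions (2.12) are closed, so by compactness we may fix a system that minimizes $\sum b_j$.

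Put $D_t\zeta:=\sum t^{b_j}\zeta_jv_j$. By (2.12) the following limits exist:

$$\zeta^c:=\lim D_t^{-1}(x_t-a),\quad\Gamma:=\lim N_tD_t,\quad h_0(\zeta,\zeta'):=\lim t^{-1}h(a+D_t\zeta,a+D_t\zeta') \tag{2.13}$$

Since $N_ta=a$, we have $a+\Gamma\zeta^c=\lim N_tx_t\in\operatorname{int}K$. The functions $h_G$ with $\deg G\le d$ form a finite-dimensional space, so $h_0=h_G$ for some such $G$. This $G$ is monotone on the set $\{\zeta\mid a+\Gamma\zeta\in\operatorname{int}K\}$, which contains $\zeta^c$ and is invariant under translation by $\Lambda:=\ker\Gamma$.

Finally let $W_0$ be the set of averages of two, possibly equal, numbers among $0,1,\alpha_1,\dots,\alpha_n$. It has at most $(k+2)^2$ elements.

**2.10 Lemma** (Minimal weights)

(a) If $0\ne\zeta\in\Lambda$ and $\zeta_j=0$ whenever $b_j=0$, then $h_0(\zeta^c,\zeta^c+\zeta)>0$.

(b) Each $b_j\notin W_0$ satisfies $lb_j+\sigma=1$, where $l$ is even, $2\le l\le d+1$, and $\sigma$ is a sum of at most $d+1-l$ elements of $W_0$.

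**Proof** (a) Suppose not. The nondecreasing polynomial $\langle G(\zeta^c+s\zeta),\zeta\rangle$ is then constant. By Lemma 2.9(a), $\zeta$ belongs to the subspace of those vectors of $\Lambda$ along which $h_0$ is invariant in each argument.

Now $h_0$ is weighted homogeneous, and $\Gamma$ maps the coordinates of weight $b$ into the Peirce spaces with $\alpha_{pq}=b$. So this subspace is the direct sum of its parts of equal weight. It therefore contains a nonzero vector supported on coordinates of one positive weight. After rotating the $v_j$ of that weight, which preserves (2.12), we may take it to be the $j$th coordinate vector.

Then $(v_j)_{pq}=0$ also when $b_j=\alpha_{pq}$, and no monomial of weight exactly 1 in (2.12) contains $\zeta_j$ or $\zeta_j'$. So $b_j$ can be lowered slightly without violating (2.12), contrary to minimality.

(b) Every coordinate vector whose weight is not in $W_0$ lies in $\Lambda$. By (a), Lemma 2.9(b) applies to the $j$th one. The leading term $c(\zeta)s^l$ has weight 1 and degree at most $d+1$, and $c$ involves only coordinates with weights in $W_0$. ∎

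Let $W$ consist of the elements $\sigma$ of $W_0\cup\{b_j\}$ and their complements $1-\sigma$. By Lemma 2.10(b), the size of $W$ is bounded in terms of $d$ and $k$ alone.

**2.11 Proposition** (Rigidity of the weights) Let $\lambda$ be a real function of a real variable such that $\lambda(0)=\lambda(1)=0$ and

$$\begin{gathered}2\lambda(\alpha_{pq})=\lambda(\alpha_p)+\lambda(\alpha_q)\quad\text{for all }p,q,\\ \textstyle\sum_{i=1}^l\lambda(\sigma_i)=0\quad\text{whenever }l\le d+1,\ \sigma_i\in W,\ \sum_{i=1}^l\sigma_i=1\end{gathered} \tag{2.14}$$

Then $\lambda(\alpha_p)=0$ for all $p$. If $\omega<1/2$, then also $\lambda(\omega)=0$.

**Proof** We shall move all weights in the direction $\lambda$ and show that the resulting points still have $H=O(t)$.

*Step 1: the polynomial $\Psi$.* Let $\Psi(\xi,\zeta):=\langle F(z+v),v\rangle$, where $z=a+\sum\xi_iu_i$ and $v=\sum\zeta_jv_j$. Take $z=z_t(\xi)$ with $\xi\in\Omega$, and $v=D_t\zeta$ with $\|\zeta\|\le\delta$ for a small fixed $\delta$. By (2.8) and (2.12), $z\pm v\in K$. Both numbers $\langle F(z\pm v),\pm v\rangle$ are at least $-H(z)$. Their sum is $\frac12h(z+v,z-v)$, which is $O(t)$ by (2.12). Hence $\operatorname{wt}\Psi\ge1$.

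Write $F(a+y)=F(a)+Jy+F_1(y)$, where $J$ is the skew-symmetric part of the Jacobian at $a$. A map whose function (1.2) vanishes identically is affine with skew-symmetric linear part. So the linear correspondence from $\langle F_1(y),v\rangle$ to $h_{F_1}$ is injective on maps with zero value and symmetric Jacobian at the origin. It also preserves weights in the basis $v_j$. By (2.12), $\langle F_1(y),v\rangle$ therefore has no monomial of weight below 1 in that basis. Now
$$\Psi=\langle F(a),v\rangle+\langle J(z-a),v\rangle+\langle F_1(z-a+v),v\rangle$$
and the $v_j$ coordinate of $z-a$ involves only those $\xi_i$ with $w_i\ge b_j$. If $\xi_i$ occurs in a monomial of weight 1, then for some $j$ either $w_i=1-b_j$ (second term) or $w_i=b_j$ (third term). Thus every variable in such a monomial has its weight in $W$.

*Step 2: a strict inequality in the limit.* Let $z=z_t(\xi)$ and $v=D_t\zeta$, with $\xi$ near $\xi^c$ and $\|\zeta\|\le\delta$, decreasing $\delta$ if necessary. Then

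$$t^{-1}\langle T_t(z+v),v\rangle=t^{-1}\langle F(z+v),v\rangle-\langle(N_t(z+v))^{-1},N_tv\rangle+\kappa\langle z+v-a,v\rangle \tag{2.15}$$

converges uniformly to a continuous function $\Theta(\xi,\zeta)$. Put $g:=a+\Gamma\zeta^c$. Taking $z=x_t$ and using $T_t(x_t)=0$ gives
$$\Theta(\xi^c,\zeta)=h_0(\zeta^c,\zeta^c+\zeta)+\langle g^{-1}-(g+\Gamma\zeta)^{-1},\Gamma\zeta\rangle+\kappa\sum_{b_j=0}\zeta_j^2$$
All three terms are nonnegative. By Lemma 2.10(a) they vanish together only for $\zeta=0$. So there is a closed ball $\Omega'$ about $\xi^c$ such that $\Theta(\xi,\zeta)>0$ for $\xi\in\Omega'$ and $\|\zeta\|=\delta$. We take it small enough that $\|\lim z_t(\xi)\|<R$ on $\Omega'$.

*Step 3: moving the weights.* In the definitions of $z_t$, $D_t$ and $N_t$, replace each exponent $\sigma$ among the $w_i,b_j,\alpha_{pq}$ by $\sigma+\varepsilon\lambda(\sigma)$. Here $\varepsilon$ is small and of either sign. By (2.14), $N_t$ remains an automorphism of the same kind. Zero exponents stay zero, equal exponents stay equal, and strict inequalities persist. By Step 1 and (2.14), the monomials of $\Psi$ of weight 1 keep that weight.

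Consequently $z$, $v$, $N_tz$, $N_tv$ and $t^{-1}\langle F(z+v),v\rangle$ have the same limits as before, and so does (2.15). For small $t$ and $\xi\in\Omega'$, the new point $z$ lies in $X$ and satisfies $\langle T_t(z+v),v\rangle>0$ whenever $\|\zeta\|=\delta$.

Let $y\in K$ with $\|y\|\le R+1$, and write $y-z=D_t\zeta$. If $\|\zeta\|\le\delta$, then $\langle F(y),y-z\rangle=O(t)$. Otherwise put $y':=z+(\delta/\|\zeta\|)(y-z)$. Then $\langle T_t(y'),y-z\rangle>0$, and monotonicity gives
$$\langle F(y),y-z\rangle\ge\langle F(y'),y-z\rangle\ge t\langle(y')^{-1},y-z\rangle-Ct\ge-t\langle(N_ty')^{-1},N_tz\rangle-Ct$$
The last inner product is bounded. Hence $H(z)=O(t)$ uniformly on $\Omega'$.

*Step 4: conclusion.* The new points satisfy $z\asymp\sum t^{\alpha_p+\varepsilon\lambda(\alpha_p)}c_p$, and $z\preceq Cx_t$ by Proposition 2.4. So $\varepsilon\lambda(\alpha_p)\ge0$ for both signs of $\varepsilon$, and $\lambda(\alpha_p)=0$.

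Let $\omega<1/2$. By (2.1) and (2.2), $\operatorname{dist}(x^*(t),A)\asymp t^\omega$. Hence some $u_i\notin A-a$ has $w_i\le\omega$. By (2.1) and Step 3, the component of the new $z-a$ orthogonal to $A-a$ is $O(t^\omega)$ on $\Omega'$. It contains the monomial $\xi_i$, so $w_i+\varepsilon\lambda(w_i)\ge\omega$ for both signs of $\varepsilon$. Therefore $w_i=\omega$ and $\lambda(\omega)=0$. ∎

**2.12 Theorem** (Finitely many orders) For each $d\ge1$ and $k\ge1$ there is a finite set of rational numbers in $[2,\theta(d,k)]$ that contains the order of every solvable monotone problem (1.1) of degree at most $d$ and deficiency $k$, over every symmetric cone.

**Proof** By (2.6) and Theorem 2.7, $2\le\rho\le\theta(d,k)$. Suppose $\rho>2$. Then $\omega\in W$, since otherwise the indicator function of $\{\omega\}$ would contradict Proposition 2.11.

Introduce an unknown $y_\sigma$ for each $\sigma\in W$, and consider the system
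$$y_0=0,\quad y_1=1,\quad 2y_{\alpha_{pq}}=y_{\alpha_p}+y_{\alpha_q},\quad\textstyle\sum_iy_{\sigma_i}=1$$
with the same index ranges as in (2.14). It has the solution $y_\sigma=\sigma$. Applying Proposition 2.11 to the difference of two solutions shows that the system determines $y_\omega$. The number of unknowns and the integer coefficients are bounded in terms of $d$ and $k$. So there are only finitely many such systems, and finitely many values of $\omega$. ∎

The same argument identifies the orders in the two cases nearest to [10].

**2.13 Corollary** (Small deficiency)

(a) If $k=0$, then $\rho\le2$ or $\rho$ is an even integer not exceeding $d+1$.

(b) The orders of affine problems with $k=1$ are exactly 2, 3, 4 and 6.

**Proof** As in the last proof, $\omega\in W$ whenever $\omega<1/2$.

(a) Here $W_0=\{0,1/2,1\}$. By Lemma 2.10(b), every other $b_j$ is $1/l$ or $1/(2l)$ with $l$ even. These are the only elements of $W$ in $(0,1/2)$. Theorem 2.7 gives $\rho\le d+1$.

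(b) Let $\alpha$ be the one exponent $\alpha_p$ in $(0,1)$. For $d=1$, Lemma 2.10(b) puts every $b_j$ in $W_0$. So $W$ consists of
$$0,\quad\tfrac12,\quad1,\quad\tfrac\alpha2,\quad\alpha,\quad\tfrac{1+\alpha}2,\quad1-\tfrac\alpha2,\quad1-\alpha,\quad\tfrac{1-\alpha}2$$
Unless $\alpha\in\{1/3,1/2,2/3\}$, these nine numbers are distinct. Their derivatives with respect to $\alpha$ then define a function $\lambda$ satisfying (2.14) with $\lambda(\alpha)=1$, contrary to Proposition 2.11. By (2.6) we are left with $\omega\in\{1/4,1/2\}$ if $\alpha=1/2$, and $\omega\in\{1/6,1/3\}$ otherwise.

Order 2 occurs for $F(x)=x$ on $R_+$, and order 6 for (2.11) with $k=1$. On the $2\times2$ semidefinite cone consider
$$F(Y)=\begin{bmatrix}0&0\\0&Y_{22}\end{bmatrix}\qquad\text{and}\qquad F(Y)=\begin{bmatrix}0&-Y_{22}\\-Y_{22}&2Y_{12}\end{bmatrix}$$
In both cases $S=\{\operatorname{diag}(y,0)\mid y\ge0\}$ and $k=1$, and $\delta:=\operatorname{dist}(Y,S)$ satisfies $\delta^2\le CY_{22}$ on $X$. For the first map $H=Y_{22}^2/4\ge\delta^4/C$. The second map is skew-symmetric, so
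$$H=(R+1)\operatorname{dist}(F(Y),K)\ge Y_{22}^2/\|F(Y)\|\ge\delta^3/C$$
Both estimates are attained up to constants at $Y=(1,\tau)^T(1,\tau)$ as $\tau\downarrow0$. The orders are therefore 4 and 3. ∎

**2.14 Remark** Unlike the bound of [10], our bounds hold on bounded sets and their constants are not explicit. The exact orders refer to $H$. The best exponent for the larger residual $r$ can be better than that of Corollary 2.8, as [10] shows for nondegenerate affine problems on the orthant, although by (2.11) the value $3\cdot2^k$ is sharp for $r$ as well. Orders below 2 require a nondegenerate solution by (2.6), and we have not classified them.
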